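\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{Unique and stable recovery of file dialects whose required messages form an asymmetric code}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies when the dialects in a collection of files can be recovered from the messages that the files elicit. A dialect always produces its required messages. Its other messages follow a monotonic decreasing log-linear model with interactions of order at most $t$. The case $t=1$ is the independent model of Robinson, Altman, Lam, and Li, and unrestricted $t$ is their monotonic relaxation.

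We prove that a family of required sets makes the decomposition unique for all parameter values exactly when it is a code that corrects $t$ asymmetric errors. Such families can be exponentially large. Among mixtures of at most $k$ dialects satisfying this condition, the dialects are a Lipschitz function of the mixture in total variation. For fixed $t$, the best constant valid for every number of messages is $2^{\Theta(k)}$. Separating the required sets by order $\log k$ messages makes this constant bounded, but no fixed separation makes it polynomial.

Under the same condition and for fixed $t$, we give a polynomial time algorithm that, with high probability, reports only true dialects. From $r^{O(r)}/\alpha^2$ files, it finds every dialect that has at most $r$ required messages and places mass at least $\alpha$ on the pattern consisting of just those messages. The dependence on $r$ is optimal up to the constant in the exponent.
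\end{abstract}

\section{Introduction}

Files that nominally share a format often fall into dialects that parsers treat differently. Robinson, Altman, Lam, and Li \cite{RALL}, building on \cite{RLAH}, proposed to find these dialects from the messages that the parsers emit. In their model, each dialect has a set of required messages, and its other messages occur independently with probabilities below $1/2$. They judged fitting this mixture infeasible when there are hundreds of messages, and replaced independence with monotonicity. The decompositions that result are easy to compute, but they are not unique.

An analyst therefore still needs to know whether a reported dialect really belongs to the corpus, and how many files it takes to be sure. We address both questions for the original model, and for a hierarchy of models that joins it to the monotonic relaxation. The organizing idea is to regard a required set as a codeword, and the optional messages as errors that can only turn a $0$ into a $1$. The law of these errors is unknown and differs from one codeword to the next.

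\subsection{Contributions}

Let there be $n$ messages and at most $k$ dialects. Suppose that each dialect is monotonic, with interactions among at most $t$ optional messages at a time (Definition \ref{def:dialect}). Call the required sets \emph{$\Delta$-separated} if, of any two, one contains at least $\Delta$ messages that the other lacks. In all asymptotic statements, $t$ is fixed.

\emph{Uniqueness.} A distribution has at most one $(t+1)$-separated decomposition. Every family of required sets that is not $(t+1)$-separated is ambiguous for some parameter values (Theorem \ref{thm:unique}). For independent messages, the threshold is thus a difference of two messages. The condition permits $\Omega(2^n/n^t)$ dialects.

\emph{Stability.} Theorem \ref{thm:stable} is our main result. For two $\Delta$-separated mixtures with $\Delta\ge t+1$, the total $\ell^1$ distance between their dialects is at most
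\[
3\exp\left(\frac{8k}{2^{\lfloor \Delta/(t+1)\rfloor}-1}\right)
\]
times the $\ell^1$ distance between the mixtures. The bound does not involve $n$, the weights, or the message probabilities, and the two mixtures may have different required sets. It yields a sample size for classifying files almost as well as if the model were known (Corollary \ref{cor:sample}).

\emph{An algorithm.} For $(t+1)$-separated mixtures, Section \ref{sec:method} gives a polynomial time procedure that, with high probability, reports only true required sets. It finds all those of size at most $r$ whose dialect places mass at least $\alpha$ on the required set itself. It uses $r^{O(r)}/\alpha^2$ files, regardless of $n$ and $k$. In contrast, the greedy method of \cite{RALL} can report a false dialect even from exact data (Example \ref{eg:greedy}).

\emph{Optimality.} At $\Delta=t+1$, both $2^{O(k)}$ and $r^{O(r)}$ are best possible up to the constants in the exponents (Theorem \ref{thm:lower}). For every fixed $\Delta\ge2$, even with independent messages, recovery can require $\exp\big(k^{\Omega(1/(\Delta^2\log\Delta))}\big)$ files (Theorem \ref{thm:wide}).

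\subsection{Limitations}

Uniqueness holds among separated decompositions. The same distribution may also have decompositions that are not separated. Conversely, a family that is not separated may be unambiguous for particular parameter values.

Like the method of \cite{RALL}, our algorithm needs to see files that produce the required messages and no others. The estimator in Corollary \ref{cor:sample} has no such need, but we do not claim that it is efficient. Running times count arithmetic operations. The constants are worst case, and we report no experiments.

We prove that Theorem \ref{thm:stable} is sharp only at $\Delta=t+1$. The least separation that gives a constant polynomial in $k$ lies between $(\log k)^{1/2-o(1)}$ and $O(\log k)$. We have not closed this gap.

\subsection{Related work}

Mixtures of independent Boolean features are not identifiable in general \cite{GKRV}. They are identifiable for generic parameters when $n\ge2\lceil\log_2k\rceil+1$ \cite{AMR}, and indeed for $k$ up to a constant fraction of $2^n/n$ \cite{BCO}. Required messages place the parameters in a set of measure zero, about which these theorems are silent.

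The closest worst case results are the identifiability theorem of Tahmasebi, Motahari, and Maddah-Ali \cite{TMM} and its quantitative form due to Gordon, Jahn, Mazaheri, Rabani, and Schulman \cite{GJMRS}. The latter assumes $2k-1$ features, on each of which all $k$ components have probabilities at least $\zeta$ apart. It uses $(1/\zeta)^{O(k)}$ samples, times a polynomial in the inverse of the least weight. Since $\zeta\le1/(k-1)$, this bound is at best $k^{O(k)}$. Our hypotheses are incomparable with theirs. They permit an arbitrary competing mixture, whereas we permit ties, arbitrarily small weights, dependent messages, and $k$ exponential in $n$. The algorithms of \cite{FOS,CM} approximate the mixture distribution, and need not recover its components.

Restricted latent class models \cite{Xu} and Boolean factor models \cite{LinXu} also exploit a partial order, but they tie the response probabilities of different classes together. Likewise, in population recovery \cite{WY,LZ} every source string passes through the same channel. Our dialects share no parameters.

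Several ingredients have precedents. Reading a component off entries that other components cannot reach is the idea behind separable nonnegative matrix factorization \cite{DS}. Codes have been used to compute dimensions of secant varieties \cite{CGG,Draisma}, and Theorem \ref{thm:unique} is an elementary global counterpart of those arguments. Codes for asymmetric errors are classical \cite{Varshamov,Klove}, and Lemma \ref{lem:checksum} is a variant of a standard construction. Theorem \ref{thm:wide} was suggested by the counting argument of \cite{RV} for Gaussian mixtures and by the cube tilings of \cite{LS}.

\section{Statistical model of dialects with interacting messages}
\label{sec:model}

Let $K=\{1,\dots,n\}$ be the set of messages. A \emph{message pattern} is a subset $x\subseteq K$. We write $U_R=\{x:x\supseteq R\}$ and $[R,T]=\{x:R\subseteq x\subseteq T\}$, and $\delta_x$ denotes the indicator function of the single pattern $x$. For a function $h$ on $2^K$, let $\|h\|_A=\sum_{x\in A}|h(x)|$ and $\|h\|=\|h\|_{2^K}$.

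\begin{definition}
\label{def:dialect}
Let $t\ge1$. A \emph{dialect of order $t$} with \emph{required set} $R$ is a nonzero function $g:2^K\to[0,\infty)$ such that
\begin{enumerate}
\item $g$ vanishes outside $U_R$,
\item $g(x)\ge g(y)$ whenever $R\subseteq x\subseteq y$, and
\item for some numbers $\theta_u\ge0$ and all $x\in U_R$,
\[
g(x)=\prod_{u\subseteq x\setminus R,\ |u|\le t}\theta_u .
\]
\end{enumerate}
Its \emph{weight} is $\|g\|$, and its \emph{root mass} is $g(R)=\theta_\emptyset>0$.
\end{definition}

The value $g(x)$ represents the probability that a file belongs to the dialect and exhibits the pattern $x$. When $t=1$, the optional messages are independent, and message $i$ has probability $\theta_i/(1+\theta_i)\le1/2$. This is the model of \cite{RALL}, except that we also admit equality. Order $2$ allows pairwise dependence, such as one message suppressing another. When $t=n$, the third condition follows from the first two by solving for the $\theta_u$ in order of size. Dialects of order $n$ are therefore exactly the nonzero terms permitted in the monotonic decompositions of \cite{RALL}.

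\begin{definition}
The \emph{asymmetric distance} is the metric $d(R,S)=\max\{|R\setminus S|,|S\setminus R|\}$. A family $\cR\subseteq2^K$ is \emph{$\Delta$-separated} if $d(R,S)\ge\Delta$ for all distinct $R,S\in\cR$.

A \emph{decomposition of order $t$} of a function $f$ is an expression $f=\sum_{R\in\cR}g_R$, where $g_R$ is a dialect of order $t$ with required set $R$. It is $\Delta$-separated if $\cR$ is. We put $g_R=0$ for $R\notin\cR$.
\end{definition}

The $(t+1)$-separated families are precisely the codes that correct $t$ asymmetric errors \cite{Klove}. We often use the fact that $d(R,S)=|S\setminus R|$ when $|R|\le|S|$.

\subsection{Extending a dialect from its smallest patterns}

Let $v=(v_J)$ be a tuple of nonnegative numbers indexed by the nonempty sets $J\subseteq\{0,\dots,t\}$. Put $\Psi(v)=0$ if some $v_J$ is zero, and otherwise put
\[
\Psi(v)=\min\Big\{\prod_J v_J^{(-1)^{|J|+1}},\ \min_J v_J\Big\}.
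\]

\begin{lemma}
\label{lem:psi}
The function $\Psi$ satisfies $|\Psi(v)-\Psi(v')|\le\sum_J|v_J-v'_J|$. Moreover, suppose that $g$ is a dialect of order $t$ with required set $R$, that $x\in U_R$, and that $E_0,\dots,E_t$ are disjoint nonempty subsets of $x\setminus R$. Writing $E_J=\bigcup_{i\in J}E_i$, we have
\[
g(x)=\Psi\big((g(x\setminus E_J))_J\big).
\]
\end{lemma}
\begin{proof}
Since $0\le\Psi(v)\le\min_Jv_J$, the function $\Psi$ is continuous, so it suffices to consider positive tuples. As a function of one variable $v_J$, it is a minimum of finitely many functions $cv_J^{e}$ with $e\in\{-1,0,1\}$. It is therefore piecewise smooth, and its derivative has absolute value at most $\Psi(v)/v_J\le1$. Changing one variable at a time proves the first claim.

If some $g(x\setminus E_J)$ is zero, then $g(x)=0$ by monotonicity. Suppose that none is zero. For $u\subseteq x\setminus R$ with $|u|\le t$, the set $I=\{i:u\cap E_i=\emptyset\}$ is nonempty. Hence $\theta_u>0$, and its exponent in the alternating product is $\sum_{\emptyset\ne J\subseteq I}(-1)^{|J|+1}=1$. The product thus equals $g(x)$, which is at most each $g(x\setminus E_J)$.
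\end{proof}

\begin{corollary}
\label{cor:pointwise}
If $h$ is the difference of two dialects of order $t$ with the same required set $R$, then for $x$ and $E_0,\dots,E_t$ as above,
\begin{equation}
\label{eq:pointwise}
|h(x)|\le\sum_{J\neq\emptyset}|h(x\setminus E_J)|.
\end{equation}
In particular, a dialect is determined by its values on $B(R)=\{x\in U_R:|x\setminus R|\le t\}$.
\end{corollary}

\subsection{Uniqueness and stability of separated mixtures}

\begin{theorem}
\label{thm:unique}
A function has at most one $(t+1)$-separated decomposition of order $t$. Conversely, if $\cR$ is not $(t+1)$-separated, then some probability distribution has two different decompositions of order $t$ whose family of required sets is $\cR$.
\end{theorem}
\begin{proof}
Suppose that $\sum g_R=\sum g'_R$ are two different $(t+1)$-separated decompositions, and choose $R$ of least size with $g_R\ne g'_R$. The terms with smaller required sets cancel. Evaluating at $R$ gives $g_R(R)=g'_R(R)$, so $R$ belongs to both families. Any other set $S$ in either family with $|S|\ge|R|$ then has $|S\setminus R|>t$, so its dialect vanishes on $B(R)$. Therefore $g_R=g'_R$ on $B(R)$, and Corollary \ref{cor:pointwise} gives a contradiction.

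For the converse, take distinct $R,S\in\cR$ with $d(R,S)\le t$, and let $T=R\cup S$. Both $1_{[R,T]}$ and $1_{[R,T]}-\frac12\delta_T$ are dialects of order $t$: take $\theta_i=0$ for $i\notin T$, take $\theta_{T\setminus R}=1$ or $\frac12$, and set the other parameters to $1$. The same holds for $S$, and
\[
\big(1_{[R,T]}-\tfrac12\delta_T\big)+1_{[S,T]}=1_{[R,T]}+\big(1_{[S,T]}-\tfrac12\delta_T\big).
\]
Add a dialect for each remaining member of $\cR$ to both sides, and normalize.
\end{proof}

Separated families can be very large.

\begin{lemma}
\label{lem:checksum}
Let $p>m+t$ be prime. For $R\subseteq\{1,\dots,m\}$ and $a=1,\dots,t$, define the checksum
\[
\chi_a(R)=\prod_{i\in R}\big(1-i(m+a)^{-1}\big)\in\mathbb{F}_p.
\]
If $R\ne S$, then $\chi_a(R)=\chi_a(S)$ for at most $d(R,S)-1$ values of $a$.
\end{lemma}
\begin{proof}
No factor is zero. Equality therefore means that $(m+a)^{-1}$ is a root of
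\[
\prod_{i\in R\setminus S}(1-iz)-\prod_{i\in S\setminus R}(1-iz).
\]
This polynomial is nonzero, has degree at most $d(R,S)$, and also vanishes at $z=0$.
\end{proof}

Sets that agree in all $t$ checksums thus form a $(t+1)$-separated family. Taking $m=n$ and $p\le2(n+t)$ gives such a family with at least $2^n/(2n+2t)^t$ members.

The proof of Theorem \ref{thm:unique} reads each dialect off $B(R)$, which may carry an exponentially small fraction of its weight. Nevertheless, uniqueness is stable with no loss in terms of $n$.

\begin{theorem}
\label{thm:stable}
Let $\Delta\ge t+1$ and $q=\lfloor\Delta/(t+1)\rfloor$. Suppose that $f=\sum_{R\in\cR}g_R$ and $f'=\sum_{R\in\cR'}g'_R$ are $\Delta$-separated decompositions of order $t$, each with at most $k$ dialects. Then
\[
\sum_{R\subseteq K}\|g_R-g'_R\|\le\Lambda\,\|f-f'\|,\qquad\text{where }\Lambda=3\Big(1+\frac{4}{2^q-1}\Big)^{2k}.
\]
In particular, $\Lambda\le3\cdot25^k$ always, and $\Lambda\le3e^8$ if $\Delta\ge(t+1)\lceil\log_2(k+1)\rceil$.
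\end{theorem}

The proof appears in Section \ref{sec:stability}. The left side also controls the partition of the files. Suppose that files follow $f$, but that we assign each pattern $x$ to the set $R$ that maximizes $g'_R(x)$. Compared with the optimal rule, which maximizes $g_R(x)$, the loss at $x$ is at most $\sum_R|g_R(x)-g'_R(x)|$. The excess probability of misclassification is therefore at most $\sum_R\|g_R-g'_R\|$.

\begin{corollary}
\label{cor:sample}
Let $\mathcal{F}$ be the set of probability distributions having a decomposition as in Theorem \ref{thm:stable}, and let $\nu=\sum_{j\le t}\binom nj$. There is an estimator $(\hat g_R)$ with the following property. If $N$ files are drawn independently from $f_0$, and $\|f_0-f\|\le\zeta$ for some $f=\sum g_R\in\mathcal{F}$, then
\[
\mathbb{E}\sum_R\|\hat g_R-g_R\|\le\Lambda\Big(4\zeta+C\sqrt{k\nu\log\nu/N}\Big),
\]
where $C$ is an absolute constant.
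\end{corollary}
\begin{proof}
The minimum distance estimate $\hat f\in\mathcal{F}$ satisfies $\mathbb{E}\|\hat f-f_0\|\le3\zeta+O(\sqrt{V/N})$ \cite[Chs.~4 and 6]{DL}. Here $V\ge1$ bounds the VC dimension of the sets $\{x:f_1(x)>f_2(x)\}$ with $f_1,f_2\in\mathcal{F}$. Regarding $x$ as a binary vector, each member of $\mathcal{F}$ has the form
\[
\sum_{j=1}^k\ \prod_{i\in K}\big(x_i+(1-x_i)z_{ji}\big)\prod_{|u|\le t}\Big(1+(\theta_{ju}-1)\prod_{i\in u}x_i\Big).
\]
Sets defined by one polynomial inequality of degree $D$ with $P$ parameters have VC dimension $O(P\log 2D)$ \cite{GJ}. We have $P\le4k\nu$ and $D\le3\nu^2$, so we may take $V=O(k\nu\log\nu)$. Now apply Theorem \ref{thm:stable} to $\hat f$ and $f$.
\end{proof}

The term $\zeta$ allows for an inexact model, or for a small proportion of files drawn from an arbitrary hostile source.

\section{Worked examples}

The greedy method of \cite{RALL} repeatedly subtracts the largest monotonic function that fits under the data above a chosen pattern. That paper states that the required sets so found belong to true dialects. This can fail even for a separated mixture.

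\begin{example}
\label{eg:greedy}
Let $n=6$ and $t=1$, and abbreviate $\{1,2\}$ as $12$. Take two dialects, each of root mass $1$. The first has required set $12$, with $\theta_3=\theta_4=\theta_6=\frac12$ and $\theta_5=\frac1{10}$. The second has required set $34$, with $\theta_1=\theta_2=\theta_5=\frac12$ and $\theta_6=\frac1{10}$. Their sum satisfies
\[
f(12)=1,\quad f(123)=f(124)=f(1234)=\tfrac12,\quad f(1235)=\tfrac1{20},\quad f(12345)=\tfrac3{20}.
\]
Run the greedy method on $2^K$. By symmetry, we may suppose that it starts at $12$. Its first term is $x\mapsto\min_{y\in[12,x]}f(y)$, which leaves a residual of $0$ at $1234$ and at least $\frac1{10}$ at $12345$. Any later monotonic term with required set $12$ or $34$ must vanish at $1234$, and hence at $12345$. A third required set is therefore reported.
\end{example}

\begin{example}
The separation condition can be checked on the candidate lists in \cite{RALL}. In the NITF list, the valid files have required set $\{1,59,71,102,107\}$, and the files with a corrupted payload add $\{99,122\}$. This pair is at distance $2$, which is the threshold for $t=1$. On the other hand, the NITF candidates $\{21,37,81,113\}$ and $\{21,37,94,113\}$ are at distance $1$, as are the PDF candidates $\{250,251,899,1153\}$ and $\{251,297,899,1153\}$. By Theorem \ref{thm:unique}, neither list as a whole guarantees a unique decomposition, even under exact independence. The pairs at distance $1$ show an analyst where a further distinguishing message is needed.
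\end{example}

\section{Detailed methodology}
\label{sec:method}

Our procedure also works upward and subtracts. However, it subtracts the extension dictated by Lemma \ref{lem:psi}, in place of the largest monotonic function.

The input is a table $\hat f:2^K\to[0,\infty)$ of observed frequencies, a tolerance $\varepsilon\ge0$, and a size bound $1\le r\le n$. Put
\[
c=2(t+1),\qquad b=c(r+t),\qquad M=6b^{t+1},\qquad\tau_s=\varepsilon M^s.
\]
For $s=0,1,\dots,r$ in turn, do the following.
\begin{enumerate}
\item Let $\rho_s=\hat f-\sum_S\hat g_S$, where the sum is over the accepted sets $S$ of size less than $s$.
\item Accept each pattern $R$ of size $s$ for which $\rho_s(R)>\tau_s$.
\item For each such $R$, let $\hat g_R=\max\{0,\rho_s\}$ on $B(R)$, and let $\hat g_R=0$ outside $U_R$.
\item For the remaining $x\in U_R$, define $\hat g_R(x)=\Psi\big((\hat g_R(x\setminus E_J))_J\big)$ recursively. Here $E_0,\dots,E_t$ are the singletons formed from the $t+1$ largest elements of $x\setminus R$.
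\end{enumerate}
The functions $\rho_s$ and $\hat g_R$ are evaluated only where they are needed.

\begin{theorem}
\label{thm:alg}
Suppose that $f=\sum_{R\in\cR}g_R$ is a $(t+1)$-separated decomposition of order $t$, and that $|\hat f(x)-f(x)|\le\varepsilon$ for all $x$. Then
\begin{enumerate}
\item every accepted set belongs to $\cR$,
\item every $R\in\cR$ with $|R|\le r$ and $g_R(R)>2\tau_{|R|}$ is accepted, and
\item $|\hat g_R-g_R|\le\tau_{|R|}$ on $B(R)$ for every accepted $R$.
\end{enumerate}
For fixed $t$, the running time is polynomial in $n$ and in the number of patterns at which $\hat f$ is positive.
\end{theorem}
\begin{proof}
Put $\hat g_R=0$ for sets that are not accepted. We prove the three claims for sets of size $s$ by induction on $s$, together with the estimate
\begin{equation}
\label{eq:invariant}
|\hat g_R(x)-g_R(x)|\le2\tau_s\,c^{|x|-s}\qquad(|R|=s,\ x\in U_R).
\end{equation}

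Let $|x|\le s+t$ and $m<s$. The pattern $x$ has at most $\binom{s+t}{m}\le(r+t)^{s+t-m}$ subsets of size $m$. By the induction hypothesis,
\begin{equation}
\label{eq:residual}
\Big|\rho_s(x)-\sum_{|S|\ge s}g_S(x)\Big|\le\varepsilon+\sum_{m<s}2\tau_m b^{s+t-m}\le\tau_s .
\end{equation}
The last inequality is trivial if $s=0$. If $s\ge1$, it holds because $\varepsilon\le\tau_s/2$ and the sum is at most $2\tau_sb^t\sum_{j\ge1}(b/M)^j\le\frac25\tau_s$.

For a pattern $R$ of size $s$, Equation \eqref{eq:residual} says that $|\rho_s(R)-g_R(R)|\le\tau_s$. The first two claims follow. If $R$ is rejected, then $g_R\le g_R(R)\le2\tau_s$ everywhere, which gives \eqref{eq:invariant}.

If $R$ is accepted, then $R\in\cR$. Separation implies that $\sum_{|S|\ge s}g_S=g_R$ on $B(R)$. Hence \eqref{eq:residual} gives the third claim, and with it \eqref{eq:invariant} on $B(R)$. For larger $x$, Lemma \ref{lem:psi} and induction on $|x|$ bound the error by
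\[
\sum_{J\ne\emptyset}2\tau_sc^{|x|-|J|-s}=2\tau_sc^{|x|-s}\big((1+1/c)^{t+1}-1\big)\le2\tau_sc^{|x|-s}.
\]

Finally, $\rho_s\le\hat f$, so only observed patterns need to be tested. Each $B(R)$ has at most $(n+1)^t$ elements. The recursion for $\hat g_S(x)$ visits only sets consisting of $S$, an initial segment of $x\setminus S$, and at most $t$ later elements. There are at most $(n+1)^{t+1}$ of these.
\end{proof}

With $\varepsilon=0$ and $r=n$, the procedure recovers the entire decomposition, including the number of dialects. For sampled data, we obtain the following. It makes no assumption about the number of dialects that are too rare or too large to be found.

\begin{corollary}
\label{cor:find}
Let $f$ be a probability distribution with a $(t+1)$-separated decomposition of order $t$. From $N\ge18M^{2r}\alpha^{-2}\ln(2/\gamma)$ independent files, with probability at least $1-\gamma$, the procedure reports only true required sets, and reports all those of size at most $r$ and root mass at least $\alpha$.
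\end{corollary}
\begin{proof}
Order the patterns arbitrarily. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart}, the empirical distribution function is uniformly within $\varepsilon/2$ of the true one, except with probability $2e^{-N\varepsilon^2/2}$. In that case $|\hat f-f|\le\varepsilon$ everywhere. Take $\varepsilon=\alpha/(3M^r)$ in Theorem \ref{thm:alg}.
\end{proof}

\begin{corollary}
\label{cor:partition}
Suppose in addition that $t=1$, and that every dialect has at most $r$ required messages and root mass at least $\alpha$. Let $0<\beta\le1$. From $O\big(M^{2r}n^2(\alpha\beta)^{-2}\ln(2/\gamma)\big)$ files, one can compute in polynomial time dialects $\tilde g_R$ such that $\sum_R\|\tilde g_R-g_R\|\le\beta$ with probability at least $1-\gamma$. The resulting partition of the files then has misclassification probability within $\beta$ of the optimum.
\end{corollary}
\begin{proof}
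Let $\kappa=\beta/(2n+2)$, and choose $\varepsilon$ so that $\tau_r=\kappa\alpha/4$. With probability at least $1-\gamma$, Theorem \ref{thm:alg} applies and the accepted sets are exactly $\cR$. Give $\tilde g_R$ the parameters
\[
\tilde\theta_\emptyset=\hat g_R(R),\qquad\tilde\theta_i=\min\{1,\hat g_R(R\cup\{i\})/\hat g_R(R)\}.
\]
Then $|\tilde\theta_\emptyset-\theta_\emptyset|\le\kappa\theta_\emptyset$ and $|\tilde\theta_i-\theta_i|\le2\tau_r/(\alpha/2)=\kappa$. Expanding the products gives
\[
\|\tilde g_R-g_R\|\le(1+\kappa)\theta_\emptyset\prod_{i\notin R}(1+\theta_i+\kappa)-\|g_R\|\le\big((1+\kappa)^{n+1}-1\big)\|g_R\|\le\beta\|g_R\|.
\]
Summing over $R$ completes the proof.
\end{proof}

\section{Conclusion}

The required sets guarantee a unique decomposition exactly when their asymmetric distance exceeds the order of interaction among the optional messages. Independence needs a distance of two, while monotonicity alone is ambiguous at every distance. When the condition holds, the dialects depend stably on the data. Those with small, frequently observed required sets can then be found efficiently without relaxing the model. The main open question is the exact growth of the best constant in Theorem \ref{thm:stable} for separations between $t+1$ and $\log k$.

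\section{Appendix}

Section \ref{sec:stability} proves Theorem \ref{thm:stable}. Sections \ref{sec:threshold} and \ref{sec:wide} prove the lower bounds.

\subsection{Bounding the error in the dialects}
\label{sec:stability}

We uncover $2^K$ in stages, admitting one required set at a time. The next lemma shows that the error of an old dialect on the newly uncovered patterns is controlled by its error on the patterns already seen.

\begin{lemma}
\label{lem:leak}
Let $L\subseteq2^K$ be closed under taking subsets, let $S\subseteq K$, and let $A=L\cap U_S$. Let $q\ge1$ be an integer. Suppose that either
\begin{enumerate}
\item $h$ or $-h$ is a dialect with required set $R$, and $|S\setminus R|\ge q$, or
\item $h$ is a difference of two dialects of order $t$ with required set $R$, and $|S\setminus R|\ge(t+1)q$.
\end{enumerate}
Then $\|h\|_A\le\|h\|_{L\setminus A}/(2^q-1)$.
\end{lemma}
\begin{proof}
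We claim that there is a set $C\subseteq S\setminus R$ such that, for all $x\in A$,
\begin{equation}
\label{eq:average}
|h(x)|\le\frac1{2^q-1}\sum_{\emptyset\ne V\subseteq C}|h(x\setminus V)|.
\end{equation}
We may assume that $x\in U_R$, since otherwise $h(x)=0$. In the first case, take any $C$ of size $q$. By monotonicity, each term of the sum is at least $|h(x)|$.

In the second case, let $C$ be a union of disjoint sets $C_0,\dots,C_t$ of size $q$. Choose each $E_i$ independently and uniformly among the nonempty subsets of $C_i$, and take expectations in \eqref{eq:pointwise}. A given nonempty $V\subseteq C$ can equal $E_J$ only for $J=\{i:V\cap C_i\ne\emptyset\}$. It does so with probability $(2^q-1)^{-|J|}\le(2^q-1)^{-1}$. This proves \eqref{eq:average}.

Each pattern $x\setminus V$ lies in $L\setminus A$. Moreover, it determines both $x=(x\setminus V)\cup C$ and $V$. Summing \eqref{eq:average} over $x\in A$ therefore counts each pattern of $L\setminus A$ at most once.
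\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stable}]
List $\cR\cup\cR'$ as $R_1,\dots,R_m$ in order of nondecreasing size, so that $m\le2k$. Put $h_j=g_{R_j}-g'_{R_j}$ and $\eta=1/(2^q-1)$. For $0\le j\le m$, let $L_j$ be the set of patterns that contain none of $R_{j+1},\dots,R_m$. Each $L_j$ is closed under taking subsets, and $L_m=2^K$. For $j\ge1$, define
\[
A_j=L_j\setminus L_{j-1}=L_j\cap U_{R_j},\qquad\varepsilon_j=\|f-f'\|_{A_j}.
\]
The function $h_j$ vanishes on $L_{j-1}$, and $f-f'=\sum_{l\le j}h_l$ on $A_j$. Hence
\begin{equation}
\label{eq:new}
\|h_j\|_{L_j}\le\varepsilon_j+\sum_{l<j}\|h_l\|_{A_j}.
\end{equation}

Call a pair $l<j$ \emph{close} if $d(R_l,R_j)=|R_j\setminus R_l|<q$. The two sets in a close pair cannot lie in a common family, so each lies in exactly one of $\cR$ and $\cR'$. No index belongs to two close pairs, since its two partners would lie in the same family at distance less than $2q\le\Delta$.

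Apply Lemma \ref{lem:leak} with $L=L_j$ and $S=R_j$. For $l<j$, it gives
\begin{equation}
\label{eq:old}
\|h_l\|_{A_j}\le
\begin{cases}
\|h_l\|_{L_{j-1}}&\text{if the pair is close},\\
\eta\,\|h_l\|_{L_{j-1}}&\text{otherwise}.
\end{cases}
\end{equation}
Indeed, if $R_l$ lies in both families, then $|R_j\setminus R_l|\ge\Delta\ge(t+1)q$, and the second case of the lemma applies. Otherwise the first case applies, with $1$ in place of $q$ if the pair is close.

We use weights to pay for each close pair in advance. Let $w_{l,j}=3$ if $l$ is the smaller index of a close pair whose larger index exceeds $j$, and let $w_{l,j}=1$ otherwise. Define
\[
\Phi_j=\sum_{l\le j}w_{l,j}\|h_l\|_{L_j}.
\]
By \eqref{eq:new},
\[
\Phi_j\le3\varepsilon_j+\sum_{l<j}\Big[w_{l,j}\|h_l\|_{L_{j-1}}+(w_{l,j}+w_{j,j})\|h_l\|_{A_j}\Big].
\]
We bound each bracket using \eqref{eq:old}.
\begin{itemize}
\item If $l<j$ is close, then $w_{l,j}=w_{j,j}=1$ and $w_{l,j-1}=3$. The bracket is at most $w_{l,j-1}\|h_l\|_{L_{j-1}}$.
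\item Otherwise, $w_{l,j}=w_{l,j-1}$ and $w_{l,j}+w_{j,j}\le4w_{l,j}$. The bracket is at most $(1+4\eta)w_{l,j-1}\|h_l\|_{L_{j-1}}$.
\end{itemize}
Thus $\Phi_j\le(1+4\eta)\Phi_{j-1}+3\varepsilon_j$. Since $\Phi_0=0$ and the sets $A_j$ are disjoint,
\[
\sum_l\|h_l\|=\Phi_m\le3(1+4\eta)^m\sum_j\varepsilon_j\le\Lambda\|f-f'\|.\qedhere
\]
\end{proof}

\subsection{Lower bounds at the threshold of uniqueness}
\label{sec:threshold}

We use two standard facts. First, for nonzero nonnegative functions $F$ and $F'$,
\begin{equation}
\label{eq:normalize}
\Big\|\frac{F}{\|F\|}-\frac{F'}{\|F'\|}\Big\|\le\frac{2\|F-F'\|}{\max\{\|F\|,\|F'\|\}}.
\end{equation}
Second, distinguishing distributions $f$ and $f'$ with success probability $2/3$ takes at least $2/(3\|f-f'\|)$ independent files.

Our examples use optional messages of probability exactly $1/2$. Multiplying every function by $\lambda^{|x|}$, with $\lambda<1$ close to $1$, gives the strict inequality assumed in \cite{RALL} and changes the estimates arbitrarily little.

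\begin{theorem}
\label{thm:lower}
Let $t\ge1$ and $\alpha_t=1/(1+70\cdot2^t)$. In each case below, there are probability distributions $f$ and $f'$ with $(t+1)$-separated decompositions of order $t$, such that $f$ has a dialect of root mass at least $\alpha_t$ whose required set is not a required set of $f'$.
\begin{enumerate}
\item For every $L\ge1$, one can have at most $7L+1$ dialects in each, and $\|f-f'\|\le2^{1-L}$.
\item For every even $m\ge2$, one can have $n\le m+2t(m+t)$ and $\|f-f'\|\le4(\pi/2)^m/m!$.
\end{enumerate}
Consequently, for fixed $t$ and $\Delta=t+1$, any valid constant in Theorem \ref{thm:stable} is $2^{\Omega(k)}$. Any method with the guarantee of Corollary \ref{cor:find} for $\alpha=\alpha_t$ and $\gamma=1/3$ needs $r^{\Omega(r)}$ files.
\end{theorem}

The proof begins with a near cancellation among dialects whose required sets are merely distinct. The following lemma converts it into a separated example. For functions on disjoint sets of messages, we write $(D\otimes H)(x\cup y)=D(x)H(y)$.

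\begin{lemma}
\label{lem:tag}
Let $K_0=\{1,\dots,m\}$, and suppose that on $2^{K_0}$,
\[
\pm\delta_\emptyset=w\,\delta_{K_0}+\sum_{j=1}^{\ell}\sigma_jD_j .
\]
Here $w>0$, $\sigma_j=\pm1$, and the $D_j$ are dialects of order $1$ with distinct required sets $R_j\ne K_0$ and $\sum_j\|D_j\|\le70w$. Then there are $f$ and $f'$ as in Theorem \ref{thm:lower}, with at most $\ell+1$ dialects each, $n\le m+2t(m+t)$, and $\|f-f'\|\le2/w$.
\end{lemma}
\begin{proof}
Choose a prime $p$ with $m+t<p\le2(m+t)$. Adjoin the new messages $T=\{1,\dots,t\}\times\mathbb{F}_p$, and let $K=K_0\cup T$. Give term $j$ the tag
\[
T_j=\{(a,\chi_a(R_j)):1\le a\le t\}.
\]
On $2^T$, put $H_j^{+}=1_{[T\setminus T_j,T]}$ and $H_j^{-}=H_j^{+}-\delta_T$. Since $|T_j|=t$, both $D_j\otimes H_j^{\pm}$ are dialects of order $t$ with required set $R_j\cup(T\setminus T_j)$.

If $j\ne l$, then Lemma \ref{lem:checksum} gives $|T_j\setminus T_l|=|T_l\setminus T_j|\ge t+1-d(R_j,R_l)$. The new required sets are therefore $(t+1)$-separated. Each is also at distance $|K_0\setminus R_j|+t\ge t+1$ from $K$. Define
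\[
F=w\,\delta_K+\sum_jD_j\otimes H_j^{\sigma_j},\qquad F'=\sum_jD_j\otimes H_j^{-\sigma_j}.
\]
Then $F-F'=\pm\delta_\emptyset\otimes\delta_T$ has norm $1$, while $w\le\|F\|\le w/\alpha_t$. Normalize both functions and apply \eqref{eq:normalize}. The distinguished required set is $K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For the first case, let $V_s=\{1,\dots,3s\}$ and $C_s=V_{s+1}\setminus V_s$. Define
\[
G_s=1_{[V_s,V_{s+1}]}-\sum_{i\in C_s}1_{[V_s\cup\{i\},V_{s+1}]}+\sum_{u\subseteq C_s,\,|u|=2}\delta_{V_s\cup u}.
\]
At $V_s\cup u$ with $u\subseteq C_s$ and $|u|=0,1,2,3$, this function takes the values $1,0,0,-2$. Hence $G_s=\delta_{V_s}-2\delta_{V_{s+1}}$, and
\begin{equation}
\label{eq:chain}
\delta_\emptyset=2^L\delta_{V_L}+\sum_{s=0}^{L-1}2^sG_s .
\end{equation}
Each $G_s$ consists of seven signed dialects of order $1$, with total weight $8+12+3=23$. All $7L+1$ required sets in \eqref{eq:chain} are distinct. Lemma \ref{lem:tag} applies with $w=2^L$.

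For the second case, define the Euler numbers by $1/\cosh z=\sum_je_jz^j/j!$. They satisfy $e_0=1$, and $\sum_{j\text{ even}}\binom sje_j=0$ for every even $s>0$. On the subsets of $K_0=\{1,\dots,m\}$, the function
\[
W=\sum_{|S|\text{ even}}e_{|S|}1_{U_S}
\]
therefore agrees with $\delta_\emptyset$ at every pattern of even size. It follows that
\[
\delta_\emptyset=\sum_{|S|\text{ even}}e_{|S|}1_{U_S}-\sum_{|x|\text{ odd}}W(x)\delta_x .
\]
The nonzero terms are signed dialects of order $1$ with distinct required sets, and one of them is $e_m\delta_{K_0}$.

For even $j$, one has \cite{DLMF}
\[
|e_j|=2\,j!\,(2/\pi)^{j+1}\sum_{i\ge0}(-1)^i(2i+1)^{-j-1},
\]
and the alternating series lies between $2/3$ and $1$. The terms of $W$ thus have total weight
\[
\sum_{j\text{ even}}\binom mj2^j|e_{m-j}|\le\frac32|e_m|\sum_{j\ge0}\frac{\pi^j}{j!}<35|e_m|.
\]
The terms $W(x)\delta_x$ have total weight at most $\|W\|<35|e_m|$. After multiplying the identity by the sign of $e_m$, Lemma \ref{lem:tag} applies with $w=|e_m|\ge\frac12m!(2/\pi)^m$.

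For the final assertions, take $L=\lfloor(k-1)/7\rfloor$, and take the largest even $m$ with $m+2t(m+t)\le r$.
\end{proof}

\subsection{Lower bounds for widely separated dialects}
\label{sec:wide}

One might hope that a few more distinguishing messages would make the dependence on $k$ polynomial. No fixed number is enough.

\begin{theorem}
\label{thm:wide}
Let $\Delta\ge2$, and let $m=O(\Delta^2\log\Delta)$ be the least positive integer with $m>14\Delta^2\ln(7m\Delta)$. For every integer $L\ge2m(\Delta+6)$, there are probability distributions $f$ and $f'$ with $\Delta$-separated decompositions of order $1$ such that
\begin{enumerate}
\item each has at most $(7L+1)^m$ dialects,
\item they have no required set in common, and
\item $\|f-f'\|\le2^{1-L/2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
We take $m$ copies of \eqref{eq:chain} and combine them along a code.

Each term of \eqref{eq:chain} has required set $V_s\cup(3s+u)$ for some $s$ and some $u\subsetneq\{1,2,3\}$. Give that term the color $(s\bmod\Delta,u)$. There are $Q=7\Delta$ colors. Distinct terms of the same color have required sets at Hamming distance at least $3\Delta$. Every color contains a term of weight at least $2^{L-\Delta}$. If $N_a$ denotes the signed sum of the terms of color $a$, then
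\[
\sum_aN_a=\delta_\emptyset,\qquad\sum_a\|N_a\|\le24\cdot2^L.
\]

Let $\mathcal{C}$ be a maximal set of words of length $m$ in the colors, any two of which differ in at least $2\Delta$ places. A Hamming ball of radius $2\Delta$ has at most $(mQ)^{2\Delta}$ words. By maximality and the choice of $m$,
\[
|\mathcal{C}|\ge Q^m(mQ)^{-2\Delta}>Q^me^{-m/Q}\ge(Q-1)^m.
\]

Let $P_i$ be the operator on functions of words that averages over the $i$th letter. The operator $\prod_i(I-P_i)$ has rank $(Q-1)^m$. Its kernel therefore contains a function $\varphi$ supported on $\mathcal{C}$ with $\max|\varphi|=1$. By telescoping,
\[
\varphi=\sum_{i=1}^m\varphi_i,\qquad\varphi_i=P_i\prod_{j<i}(I-P_j)\varphi.
\]
The function $\varphi_i$ does not depend on the $i$th letter, and $|\varphi_i|\le2^{i-1}$.

On $m$ disjoint copies of $V_L$, define
\[
G=\sum_v\varphi(v)\,N_{v_1}\otimes\dots\otimes N_{v_m}.
\]
In the contribution of $\varphi_i$, summing over $v_i$ replaces the $i$th factor by $\delta_\emptyset$. Hence
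\[
\|G\|\le\sum_{i=1}^m2^{i-1}(24\cdot2^L)^{m-1}\le2^{6m+L(m-1)}.
\]

Now expand each $N_a$ into its terms, and discard the words at which $\varphi$ vanishes. This writes $G$ as a signed sum of at most $(7L+1)^m$ dialects of order $1$. Consider two of them. If they arise from different words, then their required sets differ in at least $2\Delta$ of the copies. If they arise from the same word, then in some copy they use distinct terms of one color. In both cases, the required sets have Hamming distance at least $2\Delta$, and so asymmetric distance at least $\Delta$.

Collect the dialects by sign to obtain $G=F-F'$. A word with $|\varphi(v)|=1$ contributes a dialect of weight at least $2^{m(L-\Delta)}$. Therefore
\[
\frac{\|F-F'\|}{\max\{\|F\|,\|F'\|\}}\le2^{m(\Delta+6)-L}\le2^{-L/2}<1.
\]
In particular, both $F$ and $F'$ are nonzero. Normalizing and applying \eqref{eq:normalize} completes the proof.
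\end{proof}

For fixed $\Delta$ and large $k$, take $L=\lfloor(k^{1/m}-1)/7\rfloor$. Naming even one true required set with probability $2/3$ then takes $\exp(\Omega(k^{1/m}))$ files in the worst case, and the same lower bound applies to the constant in Theorem \ref{thm:stable}. More generally, suppose that $\Delta\le(\log k)^{1/2-\beta}$ for a fixed $\beta>0$. Then $k^{1/m}$ eventually exceeds every power of $\log k$. The hypothesis on $L$ still holds, and the bound remains superpolynomial in $k$.

\end{document}
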